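\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\N}{\mathcal N_2}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Log}{Log}

\begin{document}
\title[Separation without approximation]{Urysohn separation without universal approximation for one hidden layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Must a space of neural networks that separates any two disjoint compact subsets of $\R^n$ be a universal approximator? We show that it need not. For $n\geq4$, consider sigmoidal or ReLU networks with one hidden layer whose weight vectors obey the single equation $w_1w_4(w_1^2+w_2^2)=w_2^2w_3^2$. They separate every compact set from every closed set disjoint from it, yet they are dense on no compact set with interior points. Two is the largest number of sets for which this can happen: in every dimension and for every cone of weights, the ability to put any three disjoint compact sets in a prescribed order is equivalent to universal approximation.
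\end{abstract}

\maketitle

\section{Introduction}

By the universal approximation theorem \cite{cybenko,leshno,pinkus}, sigmoidal or ReLU networks with one hidden layer are dense in $C(K)$ for every compact $K\subset\R^n$. In particular they solve every two-class problem: for disjoint compact sets $A$ and $B$, some network is larger on all of $A$ than on all of $B$. Monico \cite{monico} and Sung \cite{sung} argue in the opposite direction. They first prove Urysohn-type lemmas for networks and then deduce density, as in the proof of the Tietze extension theorem. Monico's separating functions, which use three hidden layers, take values in $[0,1]$ and are close to $1$ on $A$ and close to $0$ on $B$. Sung saves a layer by asking only that $H>a$ on $A$ and $H<b$ on $B$ for some $a>b$.

The margin $a-b$ in \cite{sung} is at most $1/N$, where $N$ is the size of a cover of $B$. It therefore changes along the Tietze iteration, although the proof of \cite[Theorem 4.1]{sung} uses one contraction factor for all steps. That theorem is not in doubt, since it follows from the classical one. But its proof raises a question of independent interest: \emph{for neural networks, does the separation of all pairs of disjoint compact sets, with no control of the margin, already force universal approximation?} For an arbitrary function space it does not. The span of $1,x^2,x^4,x^8,\dots$ on $[0,1]$ realizes every finite pattern of sign changes, and is not dense by M\"untz's theorem. Networks, however, form spaces invariant under all translations and dilations. We study the question for the basic spaces of this kind in which density can fail, namely networks with one hidden layer whose weight vectors are confined to a cone $\Omega$.

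Several lines of earlier work come close to it. First, Vostrecov and Kreines \cite{vk} (see also \cite{lin}) proved that density fails exactly when a nonzero homogeneous polynomial vanishes on $\Omega$. In dual form, Cuesta-Albertos, Fraiman and Ransford \cite{cfr} produced for each such cone two mutually singular, compactly supported probability measures with the same projections on all lines of $\Omega$. Our question asks whether the two measures can be given \emph{disjoint supports}. Second, classical identities say that they can for the familiar cones. Finite differences do this for unions of hyperplanes, and \'Asgeirsson's mean value theorem \cite{asg} does it for light cones. Third, separation of classes by networks with unrestricted directions has been studied in its own right (e.g., \cite{liu,ren}), and Cheng, Li, Lin and Shen \cite{cheng} distinguished interpolation of finite data from approximation for deep networks viewed as control systems. Finite data do not decide our question, since weights on a light cone interpolate all finite data but cannot separate a circle from a segment of its axis. We know of no earlier cone for which separation holds and density fails.

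In this paper we exhibit such a cone, an explicit quartic, in every dimension $n\geq4$ (Theorem \ref{main}). Its networks satisfy the conclusions of both sigmoidal separation lemmas of \cite{sung}, and yet they all solve one linear partial differential equation. We also determine what must be added to make the implication true. For every cone in every dimension, density follows as soon as any \emph{three} disjoint compact sets can be put in a prescribed order. It also follows as soon as the margin for two sets at distance $\delta$ is not exponentially small in $1/\delta$ (Theorem \ref{three}).

The proof pushes a hypothetical pair of measures with disjoint supports onto a two-dimensional slice, where the quartic degenerates to the cissoid of Diocles. This curve has a real and a non-real branch at infinity. The non-real branch lets us cut the measures along closed curves, and the real branch then detects that the top of what remains has only one sign. The method has two limitations. It uses duality, so it gives no bound on the width. It also needs four variables. In the plane we show that separation does imply density, but the case $n=3$ remains open.

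\section{Preliminaries}

Throughout, $n\geq2$. The activation $\rho$ is either the ReLU function $\tau(t)=\max(0,t)$ or a sigmoidal function $\sigma$, that is, a bounded, continuous and strictly monotone one. As in \cite{sung} we normalize $\sigma$ to be increasing with image $(0,1)$. By a \emph{cone} we mean a nonempty set $\Omega\subseteq\R^n$ that is stable under multiplication by all real numbers. We put
$$\N(\Omega):=\Big\{a_0+\sum_{i=1}^m a_i\,\rho(w_i\cdot x+b_i)\ \Big|\ m\geq0,\ a_i,b_i\in\R,\ w_i\in\Omega\Big\}.$$
The space $\N$ of \cite{monico,sung} is $\N(\R^n)$. We write $D_r$ for the closed ball of radius $r$ about the origin.

We say that $\N(\Omega)$ \emph{orders $k$ sets} if for any pairwise disjoint nonempty compact sets $A_1,\dots,A_k\subset\R^n$ it contains a function $H$ with
$$\max_{A_i}H<\min_{A_{i+1}}H\qquad(1\leq i<k).$$
We shall compare the following properties, of which the first two are the conclusions of \cite[Lemmas 3.1 and 3.2]{sung}. In them $A$ is any nonempty closed set and $\epsilon$ is any number in $(0,1/2)$.
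\begin{itemize}
\item[(P)] For every point $p\notin A$ there is $h\in\N(\Omega)$ with $h(\R^n)\subseteq(0,1)$, $h(p)<\epsilon$, and $h>1-\epsilon$ on $A$.
\item[(U)] For every nonempty compact $B$ disjoint from $A$ there are $b\in[\epsilon,1-\epsilon)$ and $H\in\N(\Omega)$ with $H(\R^n)\subseteq(0,1)$, $H<b$ on $B$, and $H>1-\epsilon$ on $A$.
\item[(D)] $\N(\Omega)$ is dense in $C(K)$ for every compact $K\subset\R^n$.
\end{itemize}

The choice of activation matters only through the following standard fact.

\begin{Lemma}\label{profile}
Let $w\in\Omega$, and let $g:\R\to\R$ be continuous and constant on each of $(-\infty,-R]$ and $[R,\infty)$. Then $g(w\cdot x)$ is a uniform limit on $\R^n$ of elements of $\N(\Omega)$.
\end{Lemma}
\begin{proof}
Take equally spaced points $-R=t_0<\dots<t_m=R$ such that $g$ oscillates by at most $\epsilon$ between neighbors. For $\tau$, use the piecewise linear interpolant of $g$, extended by constants. For $\sigma$, use
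$$g(t_0)+\sum_{j=1}^m\big(g(t_j)-g(t_{j-1})\big)\,\sigma(c(t-t_j)).$$
With the unit step in place of $\sigma$, this sum is within $\epsilon$ of $g$. Returning to $\sigma$ changes the term whose $t_j$ is nearest to $t$ by at most $\epsilon$. The change in the other terms tends to $0$ uniformly as $c\to\infty$.
\end{proof}

The theorem of Vostrecov and Kreines \cite{vk,lin} says that the functions $g(w\cdot x)$, with $g\in C(\R)$ and $w\in\Omega$, span a dense subspace of $C(K)$ for every compact $K$ if and only if no nonzero homogeneous polynomial vanishes on $\Omega$. By Lemma \ref{profile}, the same condition characterizes (D).

We shall use the easy direction in a precise form. Let $P\neq0$ be homogeneous of degree $d$ and vanish on $\Omega$. For smooth $g$ we have $P(\partial)[g(w\cdot x)]=P(w)g^{(d)}(w\cdot x)$. Integrating by parts and passing to locally uniform limits gives
\begin{equation}\label{pde}
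\int H\,P(\partial)\psi\,dx=0\qquad\text{for all }H\in\N(\Omega),\ \psi\in C_c^\infty(\R^n).
\end{equation}
The Fourier transform shows that $P(\partial)\psi\neq0$ whenever $\psi\neq0$. Hence $\N(\Omega)$ is not dense in $C(K)$ for any $K$ with an interior point.

Separation also has a dual description. Call a finite real measure $\mu=\mu^+-\mu^-$ with compact support \emph{split} if $\supp\mu^+\cap\supp\mu^-=\emptyset$.

\begin{Lemma}\label{dual}
If $\N(\Omega)$ does not order two sets, then there is a nonzero split measure $\mu$ such that
\begin{equation}\label{laplace}
\int e^{w\cdot x}\,d\mu(x)=0\qquad\text{for all }w\in\Omega.
\end{equation}
\end{Lemma}
\begin{proof}
For some disjoint nonempty compact sets $A$ and $B$, the restriction of $\N(\Omega)$ to $A\cup B$ misses the nonempty open convex set
$$O=\{f\in C(A\cup B)\mid f>0\text{ on }A,\ f<0\text{ on }B\}.$$
By the Hahn--Banach and Riesz theorems, some measure $\mu$ on $A\cup B$ annihilates $\N(\Omega)$ and is positive on $O$. It is nonnegative on the closure of $O$, so $\mu|_A\geq0$ and $\mu|_B\leq0$. Thus $\mu$ is split, and (\ref{laplace}) follows from Lemma \ref{profile}.
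\end{proof}

\section{Separation lemmas for restricted weights}

We begin with a point and a closed set. The hole-like functions of \cite{sung} are averages over all rotations. In fact any large supply of directions in general position will do.

\begin{Lemma}\label{point}
If $\Omega$ is not contained in a finite union of linear hyperplanes, then {\rm(P)} holds. Otherwise {\rm(P)} fails and $\N(\Omega)$ does not order two sets.
\end{Lemma}
\begin{proof}
In the first case, fix $m\geq n$ with $(n-1)/m<\epsilon/3$. Choose $w_1,\dots,w_m\in\Omega$ one after another so that any $n$ of them are linearly independent. Since $A$ is at a positive distance from $p$, there is $c>0$ such that for each $x\in A$ at most $n-1$ of the numbers $|w_j\cdot(x-p)|$ are less than $c$. The function
$$h_0(x)=\frac1m\sum_{j=1}^m\min\Big(1,\frac{|w_j\cdot(x-p)|}{c}\Big)$$
takes values in $[0,1]$, vanishes at $p$, and exceeds $1-\epsilon/3$ on $A$. By Lemma \ref{profile} there is $h\in\N(\Omega)$ at uniform distance less than $\epsilon/3$ from $\epsilon/3+(1-2\epsilon/3)h_0$. This $h$ is as required in (P).

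In the second case, take nonzero vectors $v_1,\dots,v_m$ such that each $w\in\Omega$ is orthogonal to one of them. Scale them so that $\|v_j\|=2^j$. Then the points $v_I=\sum_{j\in I}v_j$, for $I\subseteq\{1,\dots,m\}$, are distinct, and
$$\sum_I(-1)^{|I|}H(v_I)=0\qquad\text{for all }H\in\N(\Omega).$$
So the points with $|I|$ even and those with $|I|$ odd form two sets that cannot be ordered. If (P) held for $p=0$ and $A=\{v_I\mid I\neq\emptyset\}$, the identity for $H=1-h$ would give $1-\epsilon<(2^m-1)\epsilon$. This is false for small $\epsilon$.
\end{proof}

Next we show that the unbounded set $A$ and the restriction on the range in (U) cost nothing.

\begin{Lemma}\label{upgrade}
Property {\rm(U)} holds if and only if $\N(\Omega)$ orders two sets.
\end{Lemma}
\begin{proof}
Only the ``if'' part needs proof. Since $\N(\Omega)$ separates points, $\Omega$ contains a basis $w_1,\dots,w_n$ of $\R^n$. Let $Q_r=\{x\mid\max_i|w_i\cdot x|\leq r\}$, and choose $r>0$ with $B\subseteq Q_r$. There is $G\in\N(\Omega)$ with $G\leq-1$ on $B$ and $G\geq1$ on $A\cap Q_{r+1}$. Make the profile of each neuron of $G$ constant on both sides of a long interval. This gives a bounded function $G_1$ that agrees with $G$ on $Q_{r+1}$. Then
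$$G_1(x)+(1+\sup|G_1|)\sum_{i=1}^n\min\big(1,\max(0,|w_i\cdot x|-r)\big)$$
is at most $-1$ on $B$ and at least $1$ on all of $A$. By Lemma \ref{profile} there is a bounded $G_2\in\N(\Omega)$ with $G_2<-1/2$ on $B$ and $G_2>1/2$ on $A$. For small $c>0$ we may take $H=1-\epsilon+cG_2$ and $b=1-\epsilon-c/2$.
\end{proof}

It follows that
$$\text{(D)}\ \Longrightarrow\ \text{(U)}\ \Longrightarrow\ \text{(P)}.$$
When $n=2$ the three properties are equivalent, because the zeros of a nonzero homogeneous polynomial lie on finitely many lines. When $n\geq3$ the second implication is strict. Indeed, the cone $w_1^2+w_2^2=w_3^2$ contains the curve $(2s,1-s^2,1+s^2,s^3,\dots,s^{n-1})$, which meets each linear hyperplane finitely often, so (P) holds. But for $w$ in this cone and a uniformly distributed angle $\vartheta$, the variables $w_1\cos\vartheta+w_2\sin\vartheta$ and $w_3\cos\vartheta$ have the same law. So the mean of any network over the unit circle of the $(x_1,x_2)$-plane equals a weighted mean over a segment of the $x_3$-axis, and (U) fails. This is a case of \'Asgeirsson's theorem.

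To show that the first implication is strict, we must rule out every mean value identity of this kind. The next lemma is our tool. When $a_0=1$ and all other $a_k$ vanish, it is the dual form of Runge's theorem, and the proof adapts the usual argument with the Cauchy transform. (Runge theorems for various non-elliptic operators can be found in \cite{cias,kalmes}.) We write $\ind_\gamma(z)$ for the winding number of a closed path $\gamma$ about $z$.

\begin{Lemma}\label{runge}
Let $S\subset\C$ be compact, and let $a_0,a_1,\dots$ be continuous complex functions on $S$ with $|a_k|\leq MR^k$ for some $M,R>0$. For a finite measure $\nu$ on $S$, put
$$F_\nu(\lambda)=\int e^{\lambda z}\sum_{k\geq0}a_k(z)\lambda^{-k}\,d\nu(z),\qquad|\lambda|>R.$$
Let $\gamma$ be a closed polygonal path in the unbounded component $U$ of $\C\setminus S$. If $F_\mu\equiv0$, then $F_{\mu'}\equiv0$ for the measure $\mu'=\ind_\gamma\cdot\,\mu$.
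\end{Lemma}
\begin{proof}
The coefficient of $\lambda^l$ in the Laurent series of $F_\nu$ is
$$c_l(\nu)=\sum_{k\geq\max(0,-l)}\int a_k(z)\frac{z^{k+l}}{(k+l)!}\,d\nu(z),\qquad l\in\mathbb Z.$$
It suffices to prove that $c_l(\mu')=0$ for all $l<0$. Indeed, putting $m$ zeros in front of the sequence $(a_k)$ preserves the hypotheses and multiplies every $F_\nu$ by $\lambda^{-m}$. The same statement for the shifted sequence gives $c_l(\mu')=0$ for all $l<m$.

Define
$$J(z,p)=\sum_{k\geq1}a_k(z)\frac{(z-p)^{k-1}}{(k-1)!}.$$
This function is continuous on $S\times\C$ and entire in $p$. By the binomial formula,
\begin{equation}\label{negative}
\int J(z,p)\,d\nu(z)=\sum_{j\geq0}c_{-1-j}(\nu)\frac{(-p)^j}{j!}.
\end{equation}
So the left side vanishes identically for $\nu=\mu$, and we must show that it does for $\nu=\mu'$.

For $l\geq0$, the beta integral along the segment from $0$ to $z$ gives
$$\int\Big(a_0(z)z^l+\int_0^zJ(z,s)s^l\,ds\Big)d\mu(z)=l!\,c_l(\mu)=0.$$
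Let $r=\max_S|z|$ and $\operatorname{Re}p>r$. Multiplying by $p^{-l-1}$ and summing over $l\geq0$, we get
\begin{equation}\label{cauchy}
\int\Big(\frac{a_0(z)}{p-z}+\int_0^z\frac{J(z,s)}{p-s}\,ds\Big)d\mu(z)=0.
\end{equation}
With the principal logarithm, the inner integral equals
$$J(z,p)\big(\Log p-\Log(p-z)\big)+\int_0^z\frac{J(z,s)-J(z,p)}{p-s}\,ds.$$
The last term is continuous on $S\times\C$ and entire in $p$, so its $\mu$-integral is an entire function $E(p)$. The term with $\Log p$ has $\mu$-integral zero by (\ref{negative}). Thus (\ref{cauchy}) becomes
\begin{equation}\label{log}
\int J(z,p)\Log(p-z)\,d\mu(z)=\int\frac{a_0(z)}{p-z}\,d\mu(z)+E(p)
\end{equation}
for $\operatorname{Re}p>r$.

The right side of (\ref{log}) is holomorphic and single-valued on $U$. Fix $p_0$ with $\operatorname{Re}p_0>r$. The left side is continued analytically along any polygonal path in $U$ starting at $p_0$ if we replace $\Log(p-z)$ by
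$$\Log(p_0-z)+\int_{p_0}^p\frac{dq}{q-z},$$
which is continuous in $z\in S$. Go from $p_0$ to the starting point of $\gamma$ inside $U$, run through $\gamma$, and return the same way. The logarithm increases by $2\pi i\ind_\gamma(z)$, while the right side of (\ref{log}) is unchanged. Therefore $\int J(z,p)\,d\mu'(z)=0$ for $p$ near $p_0$, and hence for all $p$.
\end{proof}

We apply this to the cissoid $\xi(\xi^2+\eta^2)=\eta^2$, parametrized by
$$\xi(t)=\frac{t^2}{1+t^2},\qquad\eta(t)=\frac{t^3}{1+t^2}.$$
It goes to infinity in a non-real direction as $t\to i$, and in a real direction as $t\to+\infty$. Since the curve is irreducible, information passes from the first branch to the second. This use of irreducibility goes back to John's work on non-hyperbolic Cauchy problems \cite{john}.

\begin{Lemma}\label{plane}
Let $\mu$ be a split measure on $\R^2$ such that
$$L_\mu(t):=\int e^{\xi(t)x+\eta(t)y}\,d\mu(x,y)=0\qquad\text{for all }t\in\R.$$
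Then $\mu=0$.
\end{Lemma}
\begin{proof}
Suppose that $\mu\neq0$. Identify $(x,y)$ with $z=x+iy$, and put $A=\supp\mu^+$, $B=\supp\mu^-$ and $S=A\cup B$. The hypothesis is preserved when $\mu$ is translated or replaced by $-\mu$. So we may assume that $S\subset\{y\leq0\}$ and that $A$ meets the line $y=0$.

Take a square grid so fine that no closed square meets both $A$ and $B$. Add up the positively oriented boundaries of the squares that meet $A$, and cancel the common edges. As in the proof of \cite[Theorem 13.5]{rudin}, this gives closed polygonal paths $\gamma_1,\dots,\gamma_m$ in $\C\setminus S$ with
$$\sum_j\ind_{\gamma_j}=1\ \text{ on }A,\qquad\sum_j\ind_{\gamma_j}=0\ \text{ on }B.$$
The unbounded component $U$ of $\C\setminus S$ contains $\{y\geq0\}\setminus S$. Hence there is $\delta>0$ such that each $\gamma_j$ not contained in $U$ lies in $\{y\leq-\delta\}$. Such a path has winding number zero about every point of $\{y>-\delta\}$. Discarding these paths, we find that the measure
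$$\mu':=\Big(\sum_{\gamma_j\subset U}\ind_{\gamma_j}\Big)\mu$$
coincides with $\mu^+$ on $\{y>-\delta\}$.

We claim that $L_{\mu'}\equiv0$. For every finite measure $\nu$ on $S$, the function $L_\nu$ is holomorphic on the connected set $\C\setminus\{\pm i\}$. In particular $L_\mu$ vanishes on that set. The exponent can be written as
$$\xi(t)x+\eta(t)y=\xi(t)z+\frac{t^2}{t+i}\,y.$$
Since $\xi$ has a simple pole at $i$, the equation $\xi(t)=\lambda$ has a solution $t(\lambda)$ that is holomorphic near $\lambda=\infty$, with $t(\infty)=i$. By Cauchy's estimates, for large $R$ and $|\lambda|>R$,
$$\exp\Big(\frac{t(\lambda)^2}{t(\lambda)+i}\,y\Big)=\sum_{k\geq0}a_k(z)\lambda^{-k},$$
where the $a_k$ are continuous and $|a_k|\leq MR^k$ on $S$. Thus $L_\nu(t(\lambda))=F_\nu(\lambda)$ in the notation of Lemma \ref{runge}. Applying that lemma to each $\gamma_j\subset U$, we see that $L_{\mu'}$ vanishes in a punctured neighborhood of $i$. The claim follows.

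Finally let $t>0$ and $r=\max_S|x|$. Since $0<\xi(t)<1$ and $\eta(t)>0$,
$$L_{\mu'}(t)\geq e^{-r-\delta\eta(t)/2}\,\mu^+(\{y>-\delta/2\})-e^{r-\delta\eta(t)}\,|\mu'|(S).$$
Here $\mu^+(\{y>-\delta/2\})>0$, because $A$ meets the line $y=0$. As $t\to+\infty$ we have $\eta(t)\to\infty$, so the right side is eventually positive. This contradicts the claim.
\end{proof}

\section{Main Theorem}

The cissoid is not a cone, so Lemma \ref{plane} is not yet a statement about networks. We use two more variables to make it homogeneous. Ordinary homogenization would need only one, but with two we can send the new coordinates of the weight to infinity while keeping the cissoid fixed. This is a localization at infinity in the sense of \cite[Chapter X]{hormander}.

\begin{Theorem}\label{main}
Let $n\geq4$, let the activation be sigmoidal or ReLU, and let
$$\Omega_*=\{w\in\R^n\mid w_1w_4(w_1^2+w_2^2)=w_2^2w_3^2\}.$$
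Then $\N(\Omega_*)$ has both separation properties {\rm(P)} and {\rm(U)}. However, it is not dense in $C(K)$ for any compact $K\subset\R^n$ with nonempty interior.
\end{Theorem}
\begin{proof}
The last assertion follows from (\ref{pde}). By Lemmas \ref{dual}, \ref{point} and \ref{upgrade}, it remains to show that no nonzero split measure $\mu$ satisfies (\ref{laplace}) for $\Omega_*$. Suppose that $\mu$ does. Let $A=\supp\mu^+$ and $B=\supp\mu^-$, and choose $r$ with $A\cup B\subseteq D_r$.

Write $x''=(x_3,\dots,x_n)$. For $\theta=(\theta_3,\dots,\theta_n)\in\R^{n-2}$ put
$$\Lambda(\theta)=\log\int e^{\theta\cdot x''}\,d|\mu|(x),\qquad\mu_\theta^\pm=e^{\theta\cdot x''-\Lambda(\theta)}\mu^\pm.$$
Then $\mu_\theta^++\mu_\theta^-$ is a probability measure. Under it $x''$ has mean $\nabla\Lambda(\theta)$, so $\|\nabla\Lambda\|\leq r$. The variance of $x''$ is
$$\int\|x''-\nabla\Lambda(\theta)\|^2\,d(\mu_\theta^++\mu_\theta^-)=\Delta\Lambda(\theta).$$
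By the divergence theorem, the average of $\Delta\Lambda$ over any ball of radius $k$ in $\R^{n-2}$ is at most $(n-2)r/k$. Hence for each integer $k\geq2$ there is $\theta^{(k)}$ with
$$\|\theta^{(k)}-(k^2,k^4,0,\dots,0)\|\leq k,\qquad\Delta\Lambda(\theta^{(k)})\leq\frac{(n-2)r}{k}.$$
The first inequality implies that
$$\kappa_k:=\big(\theta^{(k)}_3\big)^2\big/\theta^{(k)}_4\longrightarrow1.$$

Along a subsequence, $\mu^+_{\theta^{(k)}}$ and $\mu^-_{\theta^{(k)}}$ converge weakly to nonnegative measures $\nu^+$ on $A$ and $\nu^-$ on $B$. The sum $\nu^++\nu^-$ is a probability measure under which $x''$ has variance zero. It is therefore carried by a two-dimensional plane $\{x''=c\}$. Since $A$ and $B$ are disjoint compact sets, no cancellation occurs in $\nu=\nu^+-\nu^-$. So $\nu$ is a nonzero split measure on this plane, which we identify with $\R^2$ through $(x_1,x_2)$.

Fix $t\in\R$ and write $\xi=\xi(t)$, $\eta=\eta(t)$. The vector $w=(\kappa_k\xi,\kappa_k\eta,\theta^{(k)})$ belongs to $\Omega_*$, because
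$$w_1w_4(w_1^2+w_2^2)=\kappa_k^3\,\theta_4^{(k)}\eta^2=\kappa_k^2\,\eta^2\big(\theta_3^{(k)}\big)^2=w_2^2w_3^2.$$
Hence (\ref{laplace}) gives
$$\int e^{\kappa_k(\xi x_1+\eta x_2)}\,d\big(\mu^+_{\theta^{(k)}}-\mu^-_{\theta^{(k)}}\big)=0.$$
The integrands converge uniformly on $D_r$ to $e^{\xi x_1+\eta x_2}$. In the limit we obtain $L_\nu(t)=0$ for every real $t$, which contradicts Lemma \ref{plane}.
\end{proof}

Thus in $\N(\Omega_*)$ every step of the Tietze iteration of \cite{sung} can be carried out, and each step strictly reduces the oscillation of the error. Nevertheless, for some targets no choice of separating functions makes the error tend to zero. We record three further consequences.

\begin{Corollary}
Let $n\geq4$.
\begin{enumerate}
\item If two compactly supported probability measures on $\R^n$ have the same projections on all lines of $\Omega_*$ through the origin, then their supports meet. Such measures can nevertheless be mutually singular.
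\item For any disjoint compact sets $A,B\subset\R^n$, the equation
$$\partial_1\partial_4(\partial_1^2+\partial_2^2)f=\partial_2^2\partial_3^2f$$
has a real polynomial solution that is positive on $A$ and negative on $B$.
\item Let $K$ be compact and let $V$ be the closure of $\N(\Omega_*)$ in $C(K)$. Then no $f\in C(K)\setminus V$ has a best approximation in $V$.
\end{enumerate}
\end{Corollary}
\begin{proof}
By Theorem \ref{main}, for any disjoint compact $A$ and $B$ there is $H\in\N(\Omega_*)$ with $H>0$ on $A$ and $H<0$ on $B$.

(1) The two measures give the same integral to every network, so $A$ and $B$ cannot be their supports. For a singular pair, normalize the positive and negative parts of $P(\partial)\psi\,dx$, where $P$ is the quartic defining $\Omega_*$ and $\psi\neq0$ is a real test function.

(2) Approximate the profile of each neuron of $H$ by a polynomial in one variable.

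(3) Given $g\in V$, let $d=\|f-g\|_\infty>0$. Take $A=\{f-g\geq d/2\}$ and $B=\{f-g\leq-d/2\}$. Then $\|f-g-cH\|_\infty<d$ for small $c>0$.
\end{proof}

\section{Converse for three sets}

Theorem \ref{main} cannot be extended to three sets, and its margins must be very small. To state this, let $0<\delta\leq1$ and define the \emph{margin}
$$m_\Omega(\delta):=\inf_{A,B}\ \sup_H\ \big(\min_AH-\max_BH\big).$$
Here $A$ and $B$ run over the nonempty compact subsets of $D_1$ at distance at least $\delta$ from each other, and $H$ runs over the elements of $\N(\Omega)$ with $0\leq H\leq1$ on $D_1$. The proof below tests networks against thin parallel slabs. The integration by parts and the cutoff functions are the standard ones from the theory of the analytic wave front set \cite[Chapter VIII]{hormander}.

\begin{Theorem}\label{three}
For every $n\geq2$ and every cone $\Omega\subseteq\R^n$, exactly one of the following holds.
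\begin{enumerate}
\item $\N(\Omega)$ has property {\rm(D)}, it orders $k$ sets for every $k$, and $m_\Omega\equiv1$.
\item $\N(\Omega)$ is dense on no compact set with nonempty interior, it does not order three sets, and $m_\Omega(\delta)\leq Ce^{-c/\delta}$ for some constants $C,c>0$.
\end{enumerate}
\end{Theorem}
\begin{proof}
If (D) holds, we get the rest of (1) by approximating continuous functions that take suitable constant values on the given sets. Suppose that (D) fails. Then a nonzero homogeneous polynomial $P$ of some degree $d\geq1$ vanishes on $\Omega$. Hence (\ref{pde}) holds, and it gives the first assertion of (2).

Choose a unit vector $u$ with $P(u)\neq0$, and normalize $P$ so that $P(u)=1$. For real $\lambda\neq0$ put
$$T_\lambda=1-P\Big(u+\frac{\partial}{i\lambda}\Big)=\sum_{1\leq|\alpha|\leq d}t_\alpha\lambda^{-|\alpha|}\partial^\alpha,$$
where the constants $t_\alpha$ do not depend on $\lambda$. Then
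$$P(\partial)(e^{i\lambda u\cdot x}\psi)=(i\lambda)^de^{i\lambda u\cdot x}(\psi-T_\lambda\psi).$$
So by (\ref{pde}) the integral $\int He^{i\lambda u\cdot x}\psi\,dx$ does not change when $\psi$ is replaced by $T_\lambda\psi$.

Fix a smooth $2\pi$-periodic function $s\not\equiv0$ such that $s(t+\pi)=-s(t)$, $s(t)\geq0$ when $\cos t\geq1/2$, and $s(t)=0$ when $|\cos t|\leq1/2$. Its Fourier series $\sum_{k\neq0}s_ke^{ikt}$ has no constant term and converges absolutely. Hence, for all $H\in\N(\Omega)$, $\psi\in C_c^\infty(\R^n)$ and $N\geq1$,
\begin{equation}\label{parts}
\int H\psi\,s(\lambda u\cdot x)\,dx=\sum_{k\neq0}s_k\int He^{ik\lambda u\cdot x}\,T_{k\lambda}^N\psi\,dx.
\end{equation}
For $\lambda\geq\pi$ consider the nonempty compact sets
\begin{align*}
A_\lambda&=\{x\in D_1\mid\cos(\lambda u\cdot x)\geq1/2\},\\
B_\lambda&=\{x\in D_1\mid\cos(\lambda u\cdot x)\leq-1/2\}.
\end{align*}
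Their distance is at least $1/\lambda$. Call a smooth $\psi\geq0$ a \emph{cutoff} if it is supported in $D_1$ and equals $1$ on $D_{1/2}$. Suppose that
\begin{equation}\label{signs}
H\geq1\ \text{ on }A_\lambda,\qquad H\leq-1\ \text{ on }B_\lambda.
\end{equation}
Then for every cutoff $\psi$ and all large $\lambda$,
\begin{equation}\label{lower}
\int H\psi\,s(\lambda u\cdot x)\,dx\geq\int_{D_{1/2}}|s(\lambda u\cdot x)|\,dx\geq c_0,
\end{equation}
where $c_0>0$ depends only on $n$ and $s$.

\emph{The margin.} Let $\psi_N$ be the indicator function of $D_{3/4}$ convolved with $dN$ copies of a fixed nonnegative mollifier, rescaled to radius $1/(8dN)$. This is a cutoff. Placing each derivative on a different copy, we get
$$|\partial^\alpha\psi_N|\leq(C_1N)^{|\alpha|}\qquad\text{for }|\alpha|\leq dN,$$
with $C_1$ independent of $N$. Let $C_2=1+\sum|t_\alpha|$ and $N=\lfloor\lambda/(2C_1C_2)\rfloor$. For large $\lambda$ and every integer $k\neq0$,
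$$|T^N_{k\lambda}\psi_N|\leq(C_1C_2N/\lambda)^N\leq2^{-N}.$$
By (\ref{parts}) and (\ref{lower}), every network satisfying (\ref{signs}) has $\max_{D_1}|H|\geq c_12^N$, with $c_1>0$ independent of $\lambda$.

Now let $G\in\N(\Omega)$ satisfy $0\leq G\leq1$ on $D_1$, and suppose that $a=\min_{A_\lambda}G$ exceeds $b=\max_{B_\lambda}G$. Then $H=(2G-a-b)/(a-b)$ satisfies (\ref{signs}), and $|H|\leq2/(a-b)$ on $D_1$. So $a-b\leq2^{1-N}/c_1$. Taking $\lambda=1/\delta$ proves the bound on $m_\Omega(\delta)$ for small $\delta$. Enlarging $C$ covers the remaining $\delta$.

\emph{Three sets.} The third set will be the shell $\Sigma=\{2\leq\|x\|\leq3\}$. We first show that there are $C_3$ and $m$ such that
\begin{equation}\label{shell}
\Big|\int Hf\,dx\Big|\leq C_3\,\|f\|_{C^m}\max_\Sigma|H|
\end{equation}
for all $H\in\N(\Omega)$ and all smooth $f$ supported in $D_1$. By the Malgrange--Ehrenpreis theorem \cite[Theorem 7.3.10]{hormander}, there is a distribution $E$ such that $P(\partial)E$ is the unit mass at the origin. Let $\chi$ be smooth, supported in $D_3$ and equal to $1$ on $D_2$. Then
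$$P(\partial)\big(\chi\cdot(E*f)\big)=f+g,$$
where $g$ is supported in $\Sigma$. Since $E$ has finite order on bounded sets, $\|g\|_{L^1}\leq C_3\|f\|_{C^m}$ for some $C_3$ and $m$. By (\ref{pde}) we have $\int Hf\,dx=-\int Hg\,dx$, which proves (\ref{shell}).

Suppose that $H\in\N(\Omega)$ puts $B_\lambda,\Sigma,A_\lambda$ in this order. After an affine change of its values, we may assume that $\max_{B_\lambda}H=-1$ and $\min_{A_\lambda}H=1$. Then (\ref{signs}) holds and $|H|\leq1$ on $\Sigma$. Fix one cutoff $\psi$, independent of $\lambda$, and take $N=m+1$. Every term of $T_{k\lambda}^N\psi$ carries at least $N$ factors $1/(k\lambda)$, so
$$\big\|e^{ik\lambda u\cdot x}\,T_{k\lambda}^N\psi\big\|_{C^m}\leq\frac{C_4}{|k|\lambda},$$
with $C_4$ independent of $k$ and $\lambda$. Combining (\ref{parts}), (\ref{lower}) and (\ref{shell}), we obtain
$$c_0\leq\frac{C_3C_4}{\lambda}\sum_{k\neq0}|s_k|.$$
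This is false for large $\lambda$. For such $\lambda$ no network puts $B_\lambda,\Sigma,A_\lambda$ in this order, and the proof is complete.
\end{proof}

\end{document}
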